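# Learning a Distance Metric from All Triplets at the Cost of Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of distance metric learning over *all* triplets. A dataset of $n$ instances has up to $\Theta(n^3)$ triplets. Safe screening examines each of them, and the fastest known exact methods examine all $n^2$ pairs. We show that it suffices to search for nearest and farthest neighbors. If these can be found for all instances in time $n^{2-\delta}$, the regularized triplet loss can be minimized to relative error $n^{-1/2}$ in time $n^{2-\delta}$, up to a polynomial in the dimension and logarithmic factors. This holds for every dataset and every regularization parameter. We also give a safe screening procedure that preserves the exact optimum, with a cost governed by the pairs that survive. As a result, metric learning takes nearly linear time in the plane, and truly subquadratic time when either the dimension or the ratio of squared diameter to margin is bounded. Conversely, any approximation algorithm for metric learning solves the bichromatic closest pair problem in one dimension fewer.

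## 1 Introduction

*Distance metric learning* fits a squared Mahalanobis distance
$$d_{ij}(M)=(x_i-x_j)^\top M(x_i-x_j),\qquad M\succeq O,$$
to labeled instances $x_1,\dots,x_n\in\mathbb R^d$. The standard formulation [2] uses *triplets* $(i,j,l)$, in which the anchor $i$ shares its label with $j$ but not with $l$. A triplet is penalized unless $d_{il}$ exceeds $d_{ij}$ by a margin. The main obstacle is that the number of triplets is cubic in $n$.

*Safe screening* removes terms of an optimization problem without changing its solution. It was introduced for the LASSO [3] and extended to the samples of an SVM [4], also with ellipsoidal regions [5]. Yoshida, Takeuchi and Karasuyama [1] developed it for triplets under the semi-definite constraint. Their rules are evaluated triplet by triplet, so screening the full set takes cubic time. They also point out that the usual alternative, keeping a small subset of triplets, lacks an optimality guarantee.

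Sorting the distances from each anchor gives the loss and its gradient in about $n^2$ operations [6, 7]. To our knowledge, this is the best dependence on $n$ of any method with a guarantee for all regularization parameters. Uniform sub-sampling [8] controls the additive error of the *average* loss, which says little when most triplets are satisfied. Linear-time surrogates [9] change the objective. Hard triplet mining [10, 11, 12] uses neighbor search to pick informative triplets, but comes with no guarantee for the full objective.

We show that neighbor search is enough, so that learning a metric costs about as much, in terms of $n$, as classifying $n$ points with it. Suppose that all nearest and farthest neighbors can be found in time $\tilde O(n^{2-\delta})$, and put
$$\Phi(m)=n^{2-2\delta}(n+m)^{\delta}.$$
This is $O(n^{2-\delta})$ for $m\le n$, and becomes quadratic only when $m$ does. Our contributions are as follows.

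- We find a $(1+\varepsilon)$-approximate solution in time $\tilde O(\Phi(\varepsilon^{-2}))$, with no assumption on the data (Theorem 3.4).
- We perform safe screening, preserving the exact optimum, in time $\tilde O(\Phi(s))$. Here $s$ counts the pairs in triplets that are violated or nearly tight at the optimum (Theorem 3.5).
- We obtain subquadratic versions of both results in arbitrary dimension, when the optimal metric has bounded diameter (Theorem 4.1).
- We reduce bichromatic closest pair to metric learning with any approximation factor (Theorem 5.1).

Our tools have several sources. Estimating counts by searching random subsets goes back to [13, 14, 15]. Combined with noisy convex optimization [16], it suggests approximation algorithms whose search cost is *multiplied* by a polynomial in $1/\varepsilon$. In our bound, accuracy $n^{-1/2}$ is essentially free. We achieve this with an exact sampler of triplets and a cutting plane that needs no variance bound. The latter draws on robust scatter estimation [17], Lewis weights [18] and Catoni's mean estimator [19]. Our use of random violated constraints is in the spirit of Clarkson [20].

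### Notation

Symmetric $d\times d$ matrices form a Euclidean space of dimension $D=d(d+1)/2$, with inner product $\langle A,B\rangle=\mathrm{tr}(AB)$ and Frobenius norm $\|\cdot\|$. We write $(u)_+=\max\{u,0\}$ and $R=1+4\max_i\|x_i\|^2$. With $\lambda$ the regularization parameter, let $\Gamma=ndR(\lambda+1/\lambda)$.

The symbol $\tilde O$ hides a polynomial in $d$, in $\log\Gamma$, and in the logarithms of inverse accuracies and failure probabilities. Time is counted in real arithmetic operations, including square roots.

## 2 Distance Metric Learning

### 2.1 Primal Problem

Let $\mathcal T=\{(i,j,l): i\ne j,\ y_i=y_j\neq y_l\}$, assumed nonempty. For $t=(i,j,l)\in\mathcal T$, define the margin and the matrix $H_t$ by
$$r_t(M)=d_{il}(M)-d_{ij}(M)=\langle H_t,M\rangle .$$
Then $\|H_t\|\le 2R$. We consider the problem of [1],
$$\min_{M\succeq O}\ P(M):=\sum_{t\in\mathcal T}\ell(r_t(M))+\frac\lambda2\|M\|^2,\qquad \ell(u)=\max_{0\le\alpha\le1}\Big\{\alpha(1-u)-\frac\gamma2\alpha^2\Big\},$$
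where $\lambda>0$. The loss is the hinge for $\gamma=0$ and the smoothed hinge for $0<\gamma\le1$. It is convex, nonnegative, nonincreasing and 1-Lipschitz, and it vanishes for $u\ge1$. Substituting $\alpha=c\alpha'$ gives
$$\ell\big(1-c(1-u)\big)\le c^2\,\ell(u)\qquad(c\ge1).\tag{1}$$

Let $M^\star$ be the minimizer and $P^\star=P(M^\star)$. Strong convexity gives
$$\|M-M^\star\|^2\le 2\big(P(M)-P^\star\big)/\lambda\qquad(M\succeq O).\tag{2}$$

We use three constants, each with logarithm $O(\log\Gamma)$ in absolute value:
$$B=2\sqrt{2n^3/\lambda}+1,\qquad G=2Rn^3+\lambda B,\qquad P_{\min}=\min\{1/4,\ \lambda/(128R^2)\}.$$
Since $P(O)\le n^3$, we have $2\|M^\star\|\le B-1$. On the ball $\|M\|\le B$, the norms of the subgradients of the terms of $P$ sum to at most $G$. Finally $P^\star\ge P_{\min}$, because $\|M\|\le1/(8R)$ forces every loss to be at least $1/4$.

### 2.2 Neighbor Search

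**Assumption NN($\delta$),** $0\le\delta\le1$. Given $b$ queries and $b$ points in $\mathbb R^d$, the Euclidean distances from every query to its nearest and farthest points can be computed in time $\tilde O(b^{2-\delta})$.

Brute force gives $\delta=0$. Voronoi diagrams give $\delta=1$ for $d\le2$ [21]. For every fixed $d$, the assumption holds for every $\delta<2/(\lceil d/2\rceil+1)$ [22].

Our algorithms use neighbor search only through the following object.

**Definition 2.1.** An *$\eta$-table* for $M\succeq O$ is an implicitly stored matrix $(\tilde d_{ij})$ with $|\tilde d_{ij}-d_{ij}(M)|\le\eta/2$. It is set up in time $\tilde O(n)$, and each entry is available in time $\tilde O(1)$. The row minima and maxima of any $b\times b$ submatrix are available in time $\tilde O(b^{2-\delta})$.

We write $\tilde r_t=\tilde d_{il}-\tilde d_{ij}$, so that $|\tilde r_t-r_t(M)|\le\eta$. Under NN($\delta$), factoring $M=A^\top A$ and mapping $x_i$ to $Ax_i$ gives a $0$-table. Positive $\eta$ is needed only in Section 4.

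## 3 Triplet Mining and Safe Screening

We maintain an ellipsoid in the space of matrices and repeat two steps.

**Step 1.** Find a set of hard triplets for the center $M$ by neighbor search.

**Step 2.** Use these triplets to construct a halfspace, and shrink the ellipsoid.

Sections 3.1 and 3.2 describe the two steps, and Section 3.3 states the guarantees.

### 3.1 Mining Rule

Each anchor $i$ has two *lists*. Its positives (the other instances of its class) are ordered by decreasing $\tilde d_{ij}$. Its negatives are ordered by increasing $\tilde d_{il}$. We call earlier elements *harder*. The lists are never written down.

Place the instances at distinct leaves of a complete binary tree of depth $q=\lceil\log_2n\rceil$, and break ties in the lists by leaf position. A *request of size $k$* specifies a list and a node. It asks for the $k$ hardest elements of the list below that node, or all of them if there are fewer.

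**Lemma 3.1 (Batched Requests).** *Given a table, any batch of requests of total size $m$ can be answered in time $\tilde O(\Phi(m)+m)$.*

See Appendix A for the proof.

Let $\mathrm{rk}_i(j)$ be the number of elements in the list containing $j$ that are at least as hard as $j$, counting all ties in $\tilde d$. Let $L_i=\sum_{j,l}\ell(\tilde r_{ijl})$ be the loss of anchor $i$. Replacing $j$ or $l$ by an element that is at least as hard cannot decrease the loss. Hence
$$\ell(\tilde r_{ijl})\le\frac{L_i}{\mathrm{rk}_i(j)\,\mathrm{rk}_i(l)}.\tag{3}$$
The right side sums to $O(L_i\log^2n)$. It therefore suffices to draw positives and negatives with probability inversely proportional to their ranks, and then to apply rejection. Mining the hardest elements of a random batch of random size produces such draws. We call this *Rank Based Mining* (RBM).

**Theorem 3.2 (RBM).** *Given a table for $M$, put $f_0=\frac\lambda2\|M\|^2$ and $f_t=\ell(\tilde r_t)$ for $t\in\mathcal T$, and suppose that their sum $F$ is positive. Let $\varepsilon',\beta\in(0,1/2]$ and $m\ge\varepsilon'^{-2}$. There is a procedure that runs in time $\tilde O(\Phi(m)+m)$ and succeeds with probability at least $1-3\beta$. Conditioned on success, it returns a number in $(1\pm\varepsilon')F$ and $m$ independent indices from $\{0\}\cup\mathcal T$, each with distribution exactly $f_t/F$.*

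See Appendix B for the proof.

### 3.2 Cutting Rule

Let $F(X)=\sum_tf_t(X)$ be a sum of nonnegative convex functions. Draw $t$ with probability $f_t(M)/F(M)$ and put $z=\nabla f_t(M)/f_t(M)$, where $\nabla$ denotes any subgradient. Convexity and nonnegativity give
$$\mathbb E\,\big(1+\langle z,X-M\rangle\big)_+\le F(X)/F(M).\tag{4}$$

The mean of $z$ is a subgradient of $F$ divided by $F(M)$. Its sample mean is unreliable, because a barely violated triplet has a huge $z$. The *Damped Gradient Cut* (DGC) shrinks the samples in a norm determined by the samples themselves. It needs only (4).

**Theorem 3.3 (DGC).** *Let $\varepsilon',\beta\in(0,1/2]$, and let $z_1,\dots,z_m$ be independent copies of a random vector $z\in\mathbb R^D$, where*
$$m\ge 40D\ln(1/\beta)/(\beta\varepsilon'^2).$$
*Let $\bar z=\frac1m\sum_a\|z_a\|$. In time $m\cdot\mathrm{poly}(D)\log(2+B\bar z)$ one can compute a vector $g$ such that, for every fixed $\Delta$ with $\|\Delta\|\le2B$,*
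$$\mathbb E(1+\langle z,\Delta\rangle)_+\le1-\varepsilon'\quad\Longrightarrow\quad\Pr\big[\langle g,\Delta\rangle\ge0\big]\le2\beta .$$

See Appendix C for the proof.

We use the central-cut ellipsoid method, starting from the ball $\|X\|\le B$. A cut $g$ at the center $M$ *removes* the points $X$ with $\langle g,X-M\rangle\ge0$. The next ellipsoid contains the remaining points, and the volume is multiplied by at most $e^{-1/(2(D+1))}$ [23]. If $g=0$, everything is removed and we stop.

Call $M$ *admissible* if $M\succeq O$ and $\|M\|\le B$. At an inadmissible center we cut with $g=M$ if $\|M\|>B$, and otherwise with $g=-vv^\top$, where $v^\top Mv<0$. These cuts remove no admissible point.

For $X_0\succeq O$ with $\|X_0\|\le B-1$ and $\zeta\in(0,1]$, put $\theta=\zeta/(2\sqrt d)$. Let $K(X_0,\zeta)$ be the ball with center $X_0+\theta I$ and radius $\theta$. Its points are admissible and within distance $\zeta$ of $X_0$. Comparing volumes gives the following fact.

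> **(E)** After $T=\lceil2(D+1)(D\ln(B/\theta)+1)\rceil$ steps, the cuts at admissible centers have removed at least half the volume of $K(X_0,\zeta)$.

### 3.3 Computational Cost

Combining RBM and DGC gives our first main result.

**Theorem 3.4 (Relative Error).** *Assume NN($\delta$). For every dataset, every $\lambda>0$ and every $\varepsilon\in[1/n,1]$, one can compute, with probability at least $9/10$, a matrix $M\succeq O$ with $P(M)\le(1+\varepsilon)P^\star$ in time*
$$\tilde O\big(n^{2-2\delta}(n+\varepsilon^{-2})^\delta\big).$$

See Appendix D for the proof. The time depends only polylogarithmically on $\lambda$ and on the scale of the data.

We next preserve the optimum exactly. A triplet $(i,j,l)$ consists of the two ordered pairs $(i,j)$ and $(i,l)$. For a set $S$ of pairs, let $P_S$ be the objective that keeps only the triplets with both pairs in $S$. For a tolerance $\tau\in(0,1]$, define
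$$S_\tau=\{\text{pairs contained in some triplet }t\text{ with }r_t(M^\star)\le1+\tau\},\qquad s=|S_\tau|.$$

**Theorem 3.5 (Safe Pair Screening).** *Assume NN($\delta$). Without knowing $s$, one can compute in expected time*
$$\tilde O\big(n^{2-2\delta}(n+s)^\delta\big)$$
*a set $S\subseteq S_\tau$ such that every discarded triplet satisfies $r_t(M^\star)>1$, and the minimizer of $P_S$ over $M\succeq O$ is exactly $M^\star$. The output is always correct. For any $\varepsilon>0$, a matrix within distance $\varepsilon$ of $M^\star$ can then be found in time $\tilde O(n+s)$.*

If few pairs are involved in violated triplets at the current center, we list them and compute an exact subgradient. If many are, a random one is unlikely to lie in $S_\tau$, and it gives a valid cut. A final deterministic test makes the result safe. See Appendix E for the proof. The dependence on $\tau$ and $\varepsilon$ is polylogarithmic.

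The bounds in Section 2.2 now give unconditional results.

**Corollary 3.6 (Fixed Dimension).** *Relative error $n^{-1/2}$ is attained in time $\tilde O(n)$ for $d\le2$. For every fixed $d$ and $\sigma>0$, it is attained in time $\tilde O(n^{2-2/(\lceil d/2\rceil+1)+\sigma})$. Safe screening takes expected time $\tilde O(n+s)$ for $d\le2$. In every fixed dimension, it takes truly subquadratic expected time whenever $s\le n^{2-\Omega(1)}$.*

## 4 Extension to High Dimension

The exponent in Corollary 3.6 tends to $2$ as $d$ grows. However, the margin allows distances to be computed with a small additive error. This removes the dimension from the exponent when the learned distances are bounded in units of the margin.

**Theorem 4.1 (Bounded Diameter).** *For fixed $W\ge1$ and $\varepsilon,\tau,\sigma\in(0,1)$, there is a $\delta'>0$ with the following property. In every dimension, if $\max_{i,j}d_{ij}(M^\star)\le W$, a $(1+\varepsilon)$-approximate solution can be computed in time $\tilde O(n^{2-\delta'})$ with probability at least $4/5$. If also $s\le n^{2-2\sigma}$, the same holds for the set $S$ of Theorem 3.5.*

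See Appendix F for the proof. Both guarantees refer to the original objective $P$.

## 5 Necessity of Neighbor Search

The *bichromatic closest pair* problem asks, for two sets $\mathcal A,\mathcal B$ of $n$ points and a threshold $\vartheta$, whether some $a\in\mathcal A$ and $b\in\mathcal B$ satisfy $\|a-b\|^2\le\vartheta$. A learning algorithm need not evaluate its objective, so it might conceivably avoid this problem. The next theorem shows that it cannot.

**Theorem 5.1 (Converse).** *Let $d\ge2$, $C\ge1$ and $\gamma\in[0,1]$. Consider a closest pair instance in $\mathbb Z^{d-1}$ with coordinates bounded by $U$. In $O(nd+d^3)$ operations, it can be transformed into a metric learning instance in $\mathbb R^d$ with $2n+O(d^2)$ points and $\log\Gamma=O(\log(ndUC))$. From any $M\succeq O$ with $P(M)\le CP^\star$, the answer is obtained by evaluating $O(d^2)$ triplets.*

See Appendix G for the proof.

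Orthogonal Vectors and the integer version of Hopcroft's problem both reduce to bichromatic closest pair [24, 25]. An $\tilde O(n^{2-\delta})$ algorithm for all metric learning instances, with $\delta>0$ independent of $d$, would therefore give the same bound for Orthogonal Vectors. A nearly linear algorithm in every fixed dimension would give one for Hopcroft's problem.

## 6 Summary

We reduced metric learning over all triplets to nearest and farthest neighbor search. We also reduced the decision form of nearest neighbor search, in one dimension fewer, back to metric learning. The first reduction gives relative error guarantees for every dataset, and safe screening whose cost depends on the surviving pairs.

These are complexity results. The polynomial factors in $d$ are large, and we report no experiments. The exact bound is quadratic when $s=\Theta(n^2)$, which label noise can cause. In that case Theorem 3.4 still gives relative error $n^{-1+\sigma}$ in subquadratic time, for every fixed dimension and $\sigma>0$. We do not know whether arbitrary accuracy is possible in subquadratic time.

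## A Proof of Lemma 3.1 (Batched Requests)

We first show that, for $b$ anchors and $b$ instances, the value of the hardest element of each list can be found in time $\tilde O(b^{2-\delta})$.

- For positives, treat each class separately. The subproblem sizes sum to at most $2b$, and $2-\delta\ge1$.
- For negatives, write the labels in binary. For each bit position, search from the anchors with bit $0$ among the instances with bit $1$, and vice versa. Take the minimum over these $O(\log n)$ searches.

Now process all requests together, from the root downward. A request of size $k$ starts at its own node and keeps at most $k$ nodes at each depth. It evaluates the hardest value in each child of a kept node, and keeps the best $k$ nonempty children, breaking ties by position. A node containing one of the $k$ hardest elements is preceded by at most $k-1$ other nodes, so it is kept. The final leaves are therefore the answer.

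Consider a depth at which each node has $b$ leaves. There are at most $2n/b$ nodes. After removing duplicates, the number $Q$ of (anchor, node) evaluations satisfies
$$Q\le\min\{2m,\,2n^2/b\}\le2m^\delta(n^2/b)^{1-\delta}.$$
At each node, divide its anchors into groups of at most $b$. There are at most $(2n+Q)/b$ groups in total, so the cost is
$$\tilde O\big((n+Q)\,b^{1-\delta}\big)=\tilde O\big(n^{2-\delta}+n^{2-2\delta}m^\delta\big)=\tilde O(\Phi(m)).$$
There are $O(\log n)$ depths, and bookkeeping costs $\tilde O(m)$. ∎

## B Proof of Theorem 3.2 (RBM)

**Drawing from a list.** Place the instances at the leaves by a uniformly random injection. Let $k=\lceil\log_2(n^2/\beta)\rceil+1$. For an element $j$ of a list of anchor $i$, let $h_{ij}$ be the smallest depth at which $j$ is among the $k$ hardest elements below its ancestor. The same property then holds at all greater depths.

Put $h=\lceil\log_2\mathrm{rk}_i(j)\rceil\le q$. Any $k$ specified other instances all lie below the depth-$h$ ancestor of $j$ with probability at most $2^{-hk}$. Ranks do not depend on the injection, so
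$$\Pr[h_{ij}>h]\le\binom{\mathrm{rk}_i(j)-1}{k}2^{-hk}\le\frac1{k!}\le\frac\beta{n^2}.$$
With probability at least $1-\beta$, we thus have $2^{h_{ij}}\le2\,\mathrm{rk}_i(j)$ for all $i,j$. Fix such an injection.

A *draw* from a list chooses a depth in $\{0,\dots,q\}$, a node at that depth, and an index $a\in\{1,\dots,k\}$, all uniformly. It selects the $a$-th hardest element below the node. The draw fails if there is no such element, or if the node has a parent and the element is among the $k$ hardest below that parent. This takes at most two requests of size $k$.

Element $j$ can be returned only at depth $h_{ij}$. Its probability is therefore known when it is returned, and equals
$$p_{ij}=\frac{2^{-h_{ij}}}{k(q+1)}\ge\frac1{2k(q+1)\,\mathrm{rk}_i(j)}.$$

**Estimating the loss of each anchor.** Draw a positive $j$ and a negative $l$ independently. Put $Y_i=f_{ijl}/(p_{ij}p_{il})$, or $Y_i=0$ if either draw fails. Then $\mathbb EY_i=L_i$, and (3) gives
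$$0\le Y_i\le\Lambda L_i,\qquad\Lambda=4k^2(q+1)^2.$$
By the multiplicative Chernoff bound, averages of $O(\Lambda\log(n/\beta))$ copies give estimates $\hat L_i\in[L_i/2,2L_i]$ for all $i$, with probability at least $1-\beta$. Fix such estimates. Treat the regularizer as an extra anchor $0$ with $Y_0=\hat L_0=f_0$, and put $\hat L=\sum_{i\ge0}\hat L_i$.

**Rejection.** A *trial* chooses $i$ with probability $\hat L_i/\hat L$ and generates a fresh $Y_i$. It accepts the corresponding index with probability $Y_i/(2\Lambda\hat L_i)\le1$. Index $t$ is thus output with probability exactly $f_t/(2\Lambda\hat L)$. The acceptance probability is $F/(2\Lambda\hat L)\ge1/(4\Lambda)$.

Run $O(\Lambda m\log(1/\beta))$ trials. Since $m\ge\varepsilon'^{-2}$, the Chernoff bound shows that, with probability at least $1-\beta$, there are at least $m$ acceptances and the acceptance frequency determines $F$ within a factor $1\pm\varepsilon'$. Given which trials were accepted, the accepted indices are independent with distribution $f_t/F$.

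The estimation and rejection stages each form one batch of requests of total size $\tilde O(n+m)$. Lemma 3.1 gives the running time. ∎

## C Proof of Theorem 3.3 (DGC)

Multiplying $z$ by $2B$ and dividing $\Delta$ by $2B$, we may assume $\|\Delta\|\le1$. We write $\operatorname{avg}$ for the average over the $m$ samples.

**Construction.** Put $\mu=\varepsilon'/(4D)$. For a positive definite $D\times D$ matrix $\Sigma$, define
$$\nu_a=\sqrt{z_a^\top\Sigma^{-1}z_a},\qquad w_a=\frac1{1+\mu\nu_a},\qquad\Psi(\Sigma)=I+\operatorname{avg}\frac{w_a}{\nu_a}z_az_a^\top,$$
where samples with $z_a=0$ contribute zero. Increasing $\Sigma$ decreases each $\nu_a$, so $\Psi$ is monotone in the semi-definite order. For $c=1+\bar z$,
$$\Psi(c^2I)\preceq(1+c\bar z)I\preceq c^2I.$$
The iterates of $\Psi$ from $c^2I$ therefore decrease and remain above $I$. Stop at the first $\Sigma$ with $\det\Psi(\Sigma)\ge\frac12\det\Sigma$. This takes at most $2D\log_2c+1$ iterations. The eigenvalues of $\Sigma^{-1}\Psi(\Sigma)$ lie in $(0,1]$ and have product at least $1/2$. Hence
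$$\tfrac12\Sigma\preceq\Psi(\Sigma)\preceq\Sigma.\tag{5}$$
Return $g=\operatorname{avg}w_az_a$.

**Two consequences of (5).** The upper bound gives $\operatorname{avg}w_a\nu_a=\mathrm{tr}\big(\Sigma^{-1}(\Psi(\Sigma)-I)\big)\le D$. Since $1-w_a=\mu w_a\nu_a$,
$$\operatorname{avg}(1-w_a)\le\varepsilon'/4.\tag{6}$$
Put $v_a=\langle z_a,\Delta\rangle$ and $N=\sqrt{\Delta^\top\Sigma\Delta}$. By Cauchy–Schwarz, $|v_a|\le\nu_aN$. The lower bound in (5) then gives
$$N^2\le2+2N\operatorname{avg}w_a|v_a|.\tag{7}$$

**Probability of a wrong cut.** The hypothesis implies $\mathbb E(v_a)_+\le1$. By Markov's inequality, $\operatorname{avg}(v_a)_+\le1/\beta$ with probability at least $1-\beta$. Suppose that this holds and that $\langle g,\Delta\rangle=\operatorname{avg}w_av_a\ge0$. Then $\operatorname{avg}w_a|v_a|\le2/\beta$, and (7) gives $N\le4/\beta+\sqrt2\le5/\beta$.

Put $\kappa=\mu\beta/5$, so that $\mu\nu_a\ge\kappa|v_a|$. Define the deterministic function
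$$\varphi(v)=\begin{cases}v/(1+\kappa v),&v\ge0,\\ \max\{v,-1\},&v<0.\end{cases}$$
If $v_a\ge0$, then $w_av_a\le\varphi(v_a)$. If $v_a<0$, then $w_av_a\le w_a\varphi(v_a)\le\varphi(v_a)+1-w_a$. With (6), we obtain
$$\operatorname{avg}\varphi(v_a)\ge-\varepsilon'/4.\tag{8}$$

It remains to bound the probability of (8), which involves only independent variables. We have $x/(1+x)\le\ln(1+x)$ for $x\ge0$, and $e^x\le1+x+x^2/2$ for $x\le0$. Consequently,
$$e^{\kappa\varphi(v)}\le1+\kappa\max\{v,-1\}+\kappa^2/2.$$
The hypothesis says $\mathbb E\max\{v_a,-1\}\le-\varepsilon'$. Since $\kappa\le\varepsilon'/2$, it follows that $\mathbb Ee^{\kappa\varphi(v_a)}\le e^{-3\kappa\varepsilon'/4}$. Thus (8) has probability at most
$$e^{-\kappa\varepsilon'm/2}=e^{-\beta\varepsilon'^2m/(40D)}\le\beta .$$
Adding the two failure probabilities proves the theorem. ∎

## D Proof of Theorem 3.4 (Relative Error)

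Put $\varepsilon'=\varepsilon/16$. We allow $\eta$-tables with any fixed $\eta\le\varepsilon'$. Let
$$\zeta=\min\{1/R,\ \varepsilon'P_{\min}/G\},\qquad K=K\big((1+\eta)M^\star,\zeta\big).$$
Take $T=\tilde O(1)$ from (E), $\beta=1/(80T)$, and $m=\tilde O(\varepsilon^{-2})$ from Theorem 3.3.

**Algorithm.** At an admissible center $M$, build a table and define
$$f_t(X)=\ell\big(\tilde r_t+\langle H_t,X-M\rangle\big),\qquad f_0(X)=\tfrac\lambda2\|X\|^2,\qquad F_M=f_0+\sum_{t\in\mathcal T}f_t.$$
For a $0$-table, $F_M=P$. Use RBM to estimate $F_M(M)$ and to draw $m$ indices. Form the vectors $z=\nabla f_t(M)/f_t(M)$ and cut with DGC. After $T$ steps, take the center $\hat M$ with the smallest estimate and return $\hat M/(1-\eta)$.

**Comparison with $P$.** We have $f_t(M)\ge\ell(r_t(M)+\eta)$. Applying (1) with $c=1/(1-\eta)$ and $u=r_t(M)+\eta$ gives
$$P\big(M/(1-\eta)\big)\le(1-\eta)^{-2}F_M(M).\tag{9}$$
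In particular, $F_M(M)\ge P_{\min}/4$.

We also have $f_t(X)\le\ell(r_t(X)-\eta)$. Applying (1) with $c=1+\eta$ and $u=r_t(M^\star)$ gives $F_M((1+\eta)M^\star)\le(1+\eta)^2P^\star$. Since $F_M$ is $G$-Lipschitz on the initial ball,
$$F_M(X)\le(1+\varepsilon')^3P^\star\qquad(X\in K).\tag{10}$$

**Correctness.** Call an admissible center *good* if $F_M(M)\le(1+\varepsilon')^3P^\star/(1-\varepsilon')$. Suppose that $M$ is not good and RBM succeeds. By (4), (10) and Theorem 3.3, each fixed $X\in K$ is removed with conditional probability at most $2\beta$. The expected fraction of $K$ removed in all such steps is thus at most $2\beta T$. By Markov's inequality, this fraction is below $1/2$ except with probability $4\beta T$.

All calls to RBM succeed except with probability $3\beta T$. Outside these two events, (E) implies that some center is good. By the choice of $\hat M$ and (9), the output has objective at most
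$$\Big(\frac{1+\varepsilon'}{1-\varepsilon'}\Big)^4P^\star\le(1+\varepsilon)P^\star .$$

**Time.** We have $\mathbb E\|z\|\le G/F_M(M)\le4G/P_{\min}$. Hence $\bar z\le4G/(\beta P_{\min})$ in every step, except with probability $\beta T$. Each step then costs $\tilde O(\Phi(m)+m)$, which is $\tilde O(\Phi(\varepsilon^{-2}))$ because $\varepsilon\ge1/n$. The total failure probability is at most $8\beta T=1/10$. ∎

## E Proof of Theorem 3.5 (Safe Pair Screening)

We allow $\eta$-tables with $\eta\le\tau/8$. Put
$$\rho=\frac\tau{16R},\qquad\xi=\frac{\lambda\rho^2}{32},\qquad K=K\big(M^\star,\min\{\rho,\xi/G\}\big),$$
and take $T=\tilde O(1)$ from (E). Moving a matrix by $\rho$ changes each margin by at most $\tau/8$. On $K$ we have $P\le P^\star+\xi$. By (2), any $M\succeq O$ with $P(M)\le P^\star+\xi$ is within $\rho/4$ of $M^\star$.

**Restricted problems.** The value and a subgradient of $P_S$ can be computed in time $\tilde O(n+|S|)$. Indeed, sort the retained distances of each anchor. Since $\ell$ has at most three quadratic pieces, the sums of $\ell$ and $\ell'$ over the partners of each pair follow from prefix sums. The ellipsoid method with exact subgradients thus finds the minimizer $M_S^\star$ of $P_S$ to any accuracy in time $\tilde O(n+|S|)$. This also proves the last assertion of the theorem.

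**Flagged pairs.** Given a table for $M$, the *witness* of a pair is the triplet obtained by adding the hardest element of the anchor's other list. Flag the pair if its witness has $\tilde r_t\le1+\tau/4$. Let $S(M)$ be the set of flagged pairs. It has two properties.

- **(a)** A triplet with a pair outside $S(M)$ has $r_t(M)>1+\tau/8$. Its margin thus exceeds $1$ throughout the ball of radius $\rho$ around $M$. On this ball, $P=P_{S(M)}$.
- **(b)** The witness of a flagged pair has $r_t(M)\le1+3\tau/8$.

The flagged pairs form a prefix of each list. Given a budget $m\ge n$, request the first $1,2,4,\dots$ elements of every list whose prefix is not yet exhausted. Stop when $m$ flagged pairs, or all flagged pairs, have been found. Each batch has total size $O(m)$, so this takes time $\tilde O(\Phi(m)+m)$.

**One run with budget $m$.** At an admissible center $M$, there are two cases.

1. If $|S(M)|<m$, compute $P(M)$ and a subgradient exactly, using (a), and cut with that subgradient. Unless $P(M)\le P^\star+\xi$, this removes no point of $K$.
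2. Otherwise choose uniformly one of $m$ flagged pairs, and cut with $g=-H_t$ for its witness $t$. With probability at least $1-s/m$, the pair is outside $S_\tau$. Every $X\in K$ then has $r_t(X)>1+7\tau/8>r_t(M)$ by (b), so no point of $K$ is removed.

Let $\hat M$ be the best center evaluated in case 1, and reject the run if there is none. By (E), with probability at least $1-Ts/m$, such a center exists and $\|\hat M-M^\star\|\le\rho/4$.

**Verification.** Put $S=S(\hat M)$ and compute $M'$ within $\rho/4$ of $M_S^\star$. Accept if $\|M'-\hat M\|\le\rho/2$.

Suppose that the test accepts. Then $\|M_S^\star-\hat M\|\le3\rho/4$. By (a), every $X\succeq O$ satisfies
$$P(M_S^\star)=P_S(M_S^\star)\le P_S(X)\le P(X).$$
Hence $M_S^\star=M^\star$. By (a), every discarded triplet has $r_t(M^\star)>1$. By (b), each pair of $S$ has a witness with $r_t(M^\star)\le1+\tau/2$, so $S\subseteq S_\tau$.

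Conversely, suppose that $\|\hat M-M^\star\|\le\rho/4$. Then $P$ and $P_S$ agree near $M^\star$, so convexity gives $M_S^\star=M^\star$, and the test accepts.

**Unknown $s$.** Run the procedure with $m=n,2n,4n,\dots$ until it accepts. A run with $m\ge4Ts$ is rejected with probability at most $1/4$, and a run with $m\ge n^2$ is never rejected. The bound on the cost of a run at most doubles when $m$ doubles. The expected total is therefore $\tilde O(\Phi(Ts))=\tilde O(\Phi(s))$. ∎

## F Proof of Theorem 4.1 (Bounded Diameter)

We use the following theorem of Alman and Williams [24]. For each $c$ there is a $\delta>0$ such that exact Hamming nearest neighbors for $b$ queries among $b$ vectors in $\{0,1\}^{c\log b}$ can be found in randomized time $O(b^{2-\delta})$, with high probability.

If $d$ or $\log\Gamma$ exceeds $n$, brute-force search already meets the claimed bound. We may thus assume that the number of ellipsoid steps is polynomial in $n$.

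Put $\eta=\min\{\varepsilon/16,\tau/8\}$. Add the linear conditions $d_{1i}(M)\le3W$, for all $i$, to the definition of admissibility. They can be checked in time $\tilde O(n)$, and a violated one gives a cut. They hold on the balls $K$ of Appendices D and E, where $d_{1i}\le(1+\eta)W+1$. It remains to construct $\eta$-tables at admissible centers.

**Quantization.** Factor $M=A^\top A$ and put $u_i=A(x_i-x_1)$, so that $\|u_i\|^2\le3W$. For an integer $c$, let $\pi$ clip a real number to $[-c,c]$ and round it to a multiple of $1/c$. Let $g$ be a standard Gaussian vector. As $c\to\infty$, the $L^2$ distance between $\pi(g^\top u)$ and $g^\top u$ tends to zero, uniformly over $\|u\|^2\le3W$ and over the dimension. We can therefore fix $c=c(W,\eta)$ such that
$$\Big|\mathbb E\big(\pi(g^\top u_i)-\pi(g^\top u_j)\big)^2-d_{ij}(M)\Big|\le\eta/4 .$$
Let $\tilde d_{ij}$ be the average of these squares over $O_{W,\eta}(\log n)$ independent Gaussian vectors. By Hoeffding's inequality, all entries are within $\eta/2$ of $d_{ij}(M)$, except with any prescribed inverse polynomial probability.

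**Search.** For two values $\alpha,\alpha'$ of $\pi$, the number $c^2(\alpha-\alpha')^2$ is an integer in $[0,4c^4]$. Use one block of $4c^4$ bits for each possible value. Encode an anchor's value $\alpha$ by filling block $\alpha$ with ones. Encode an instance's value $\alpha'$ by putting $c^2(\alpha-\alpha')^2$ ones in each block $\alpha$. After concatenating over the Gaussian vectors, the inner product of the two codes is a fixed multiple of $\tilde d_{ij}$.

Pad the instance codes to equal weight, using coordinates where the anchor codes are zero. Row maxima of $\tilde d$ are now Hamming nearest neighbor queries in dimension $O_{W,\eta}(\log n)$. Complementing the anchor codes gives the row minima.

For $b\ge n^\sigma$, the dimension is $O(\log b)$, so [24] applies with some $\delta=\delta(W,\eta,\sigma)\in(0,1]$. Repetition makes all calls correct with high probability. For $b<n^\sigma$ we use brute force. A $b\times b$ search thus costs $\tilde O(b^{2-\delta}+bn^\sigma)$, which adds $\tilde O((n+m)n^\sigma)$ to Lemma 3.1.

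In Appendix D we have $m=\tilde O(1)$. In Appendix E the expected cost is that of a budget $m=\tilde O(n+n^{2-2\sigma})$. Both totals are $\tilde O(n^{2-\delta'})$ for some $\delta'>0$. Markov's inequality converts the expected time into the stated probability bound. ∎

## G Proof of Theorem 5.1 (Converse)

Assume $U\ge1$ and put $V=4(d-1)U^2+1\ge5$. We may assume that $\vartheta$ is an integer in $[0,V-1]$.

**Main component.** The first class consists of
$$x_0=(0,-V)\qquad\text{and}\qquad x_a=\Big(a,\ \frac{\vartheta+\frac12-\|a\|^2}{4V}\Big)\quad(a\in\mathcal A).$$
The second consists of $x_b=(b,V)$ for $b\in\mathcal B$. Direct expansion gives
$$r_{(a,0,b)}(I)=\|a-b\|^2-\vartheta-\tfrac12.\tag{11}$$
This is at most $-1/2$ for a close pair and at least $1/2$ otherwise.

The last coordinate of $x_a$ has absolute value at most $1/4$. At $M=I$, triplets with anchor $x_0$ thus have margin at least $4V^2-V-(V+\frac14)^2\ge1$. The remaining triplets of this component have margin at least $(V-\frac14)^2-V-\frac14\ge1$. All these points have norm at most $2V$.

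**Test components.** Consider the ordered pairs $(p,p')$ obtained by taking both orders of
$$\{e_1,e_\alpha\}\quad(\alpha>1),\qquad\{e_\alpha+e_{\alpha'},\,e_\alpha-e_{\alpha'}\}\quad(\alpha<\alpha').$$
In each pair the vectors are orthogonal and of equal length. For the $k$-th pair, put $o=10kVe_1$. Add $o$ and $o+p$ as a new class, and $o+(1+\xi)p'$ as another new class. Let $n'=2n+O(d^2)$ be the total number of points, and set
$$\xi=\frac1{400\,dV^2Cn'^3},\qquad\omega=(1+\xi)^2-1\in[2\xi,3\xi],\qquad\lambda=\frac{\xi^2}{8Cd}.$$

The *test triplet* of a component has anchor $o$ and margin $(1+\omega)p'^\top Mp'-p^\top Mp$. At $M=I$ this is at least $2\xi$, and the component's other triplet has margin at least $1$. Different components are at distance at least $7V$ and have diameter at most $4V$. Triplets involving two components therefore also have margin at least $1$ at $M=I$.

Given $M\succeq O$ with $P(M)\le CP^\star$, we answer that there is no close pair if and only if every test triplet has margin at least $1/2$.

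**No close pair.** The matrix $I/\xi$ has zero loss, so $CP^\star\le C\lambda d/(2\xi^2)=1/16$. Since $\ell(1/2)\ge1/8$, every triplet has margin at least $1/2$ at $M$.

**A close pair exists.** Suppose that all tests pass, and put $\mu=M_{11}$. The tests on $\{e_1,e_\alpha\}$ give
$$(1+\omega)M_{\alpha\alpha}-\mu\ge\tfrac12,\qquad(1+\omega)\mu-M_{\alpha\alpha}\ge\tfrac12.$$
Hence $|M_{\alpha\alpha}-\mu|\le\omega\mu$, and adding the two inequalities gives $\mu\ge1/(3\omega)$. The remaining tests give
$$(4+2\omega)|M_{\alpha\alpha'}|\le\omega(M_{\alpha\alpha}+M_{\alpha'\alpha'})\le4\omega\mu.$$
Thus $\|M-\mu I\|\le d\omega\mu$.

The triplet $t=(a,0,b)$ of a close pair has $\|H_t\|\le32V^2$. By (11) and $\omega\le1/(128dV^2)$,
$$r_t(M)\le-\mu/2+32V^2d\omega\mu\le-\mu/4.$$
Since $\ell(u)\ge-u$, we conclude that
$$P(M)\ge\frac1{12\omega}>Cn'^3\ge CP(O)\ge CP^\star,$$
a contradiction. Some test therefore fails, and the answer is correct in both cases. ∎
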